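# The Price of Global Convergence for Linear Conjectures in Ad-hoc Random Access Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the conjecture-based random access scheme of Su and van der Schaar, each node holds a linear belief about how contention responds to its own transmission probability. The slopes of these beliefs select the operating point. This paper determines how much throughput must be given up if learning is to reach that point from every initial state. We use their saturated, slotted model with exact observations and fixed slopes. For each $d\ge2$, we give an explicit constant $c_d$ such that the throughput region scaled by $c$ is globally learnable in all networks with at most $d$ interferers per receiver if and only if $c<c_d$. The star is the worst network for every $d$, and $c_d=\frac12+(1+o(1))\sqrt{\ln d/(8d)}$. The largest fraction that can be guaranteed in all networks is therefore exactly one half, although every interior point of the region is the throughput of a locally stable equilibrium. For each $c>1/2$, we also construct networks and demands for which all slopes that support the demand starve all but a bounded number of nodes from most initial states.

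## I. Introduction

Devices that share a wireless channel often choose their transmission probabilities without a coordinator. If each one maximizes its immediate throughput, they all transmit constantly and the channel becomes useless. One remedy is to let devices act on conjectures about how their competitors will react. The steady states of such behavior are called conjectural equilibria (CE) [2].

Su and van der Schaar [1] developed this approach for random access. They proposed a best response algorithm and a gradient play algorithm, both driven by linear beliefs. In a single cell, they proved that essentially the whole throughput region consists of locally stable CE. Their conditions for global convergence cover a smaller set [1, Fig. 4]. For ad-hoc networks, they gave sufficient conditions and tested the stability of Pareto-optimal points by simulation.

Global convergence lets a network start without coordination and recover from large disturbances. This paper asks whether a better analysis, or a better choice of slopes, could extend it to the whole throughput region of an ad-hoc network. The answer is negative, and we find the exact limit.

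Our contributions are the following. First, for networks with at most $d\ge2$ interferers per receiver, we show that the critical fraction of the throughput region is

$$
c_d=\inf_{0<x<y<1}F_d(x,y),\qquad 
F_d(x,y)=\frac{(1-x)^{2d}}{(1-y)^d}+\frac{x\,[1-(1-x)^d]}{y}. \tag{1}
$$

Below this fraction, suitable slopes make best response, and gradient play with a small stepsize, converge geometrically from every initial state. Interference need not be symmetric. At this fraction and above, the star has a demand that no slopes can support without also creating an equilibrium in which one node captures the channel. The conditions of [1] certify at most the fraction $1/d$, whereas $c_d>1/2$ for every $d$ and $c_d\to1/2$.

Second, we show that the obstruction is not local. In every network, every interior point of the throughput region is attained by a locally stable CE. Nevertheless, at any fraction above one half, there are networks and demands for which learning fails from most initial states. The slope adaptation procedure of [1] fails on these examples as well.

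Section II gives the model, reviews earlier results and states the main theorem. Section III proves stability and convergence, and Section IV proves the matching impossibility results. Section V contains numerical examples, and Section VI concludes.

## II. System Description and Global Learnability

### A. System Model

We use the ad-hoc model of [1, Sec. IV-B]. Each node in $\mathcal K=\{1,\dots,K\}$ is a saturated transmitter-receiver pair. The nodes in $I_k\subseteq\mathcal K\setminus\{k\}$ interfere with node $k$, and $O_k=\{i:k\in I_i\}$. The *degree* of the network is $\max_k|I_k|$. A *star* consists of a hub and some leaves, where the hub and each leaf interfere with each other and there is no other interference.

Given transmission probabilities $\mathbf p\in[0,1]^K$, node $k$ observes the contention measure $s_k$ and obtains the throughput $u_k$, where

$$
s_k(\mathbf p)=\prod_{i\in I_k}(1-p_i),\qquad u_k(\mathbf p)=p_k\,s_k(\mathbf p).
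$$

The throughput region is $\mathscr T=\mathbf u([0,1]^K)$. Inequalities between vectors are componentwise.

Node $k$ believes that moving from $p_k$ to $p_k'$ would change its contention measure to $s_k(\mathbf p)-a_k(p_k'-p_k)$. We call $a_k>0$ its *slope* and put $f_k(\mathbf p)=s_k(\mathbf p)/a_k$. A profile is a CE if each $p_k$ maximizes the throughput that node $k$ expects under this belief. Equivalently,

$$
p_k=\min\{1,f_k(\mathbf p)\}\quad\text{for all }k. \tag{2}
$$

Both learning algorithms of [1] have the form

$$
p_k^{t+1}=\min\{1,\ (1-h_k)p_k^t+h_kf_k(\mathbf p^t)\}. \tag{3}
$$

Best response has $h_k=1/2$. Gradient play with stepsize $\gamma$ has $h_k=\gamma a_k$, and we assume throughout that $\gamma a_k\le1/2$ for all $k$. The fixed points of (3) are exactly the CE.

### B. Existing Results

Theorem 10 of [1] guarantees global convergence if $a_k>|O_k|$ for all $k$, or if $\sum_{i\in I_k}1/a_i<1$ for all $k$. We know of no stronger published result for this model.

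These conditions do not cover $c\mathscr T$ in all networks of degree $d$ when $c>1/d$. To see this, take two stars with $d$ leaves, and let one leaf of each interfere with one leaf of the other. Then $\mathscr T$ contains positive vectors in which the first hub and all leaves of the second star have throughput arbitrarily close to 1. Every CE satisfies $u_k\le1/a_k$. Delivering $c$ times such a vector therefore violates the first condition at the first hub and the second condition at the second hub.

Su and van der Schaar later obtained a necessary and sufficient convergence condition for games in which all users share one affine state [3]. That class does not include the product form of $s_k$. Recent work on learning conjectures in pricing again relies on a contraction assumption [4]. Multiple stable points and starvation are known for other spatial access protocols [5], [6], whose dynamics differ from (3).

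We borrow three tools. The least transmission profile that meets a demand comes from Aloha games [7], [8]. Weighted maximum norms are standard for distributed iterations [9] and are used in [1]. Bounding a decreasing recursion alternately from above and below, and reducing to equal inputs, is familiar from the hard-core model [10].

### C. Global Learnability

**Definition 1.** A *demand* is a vector $\boldsymbol\tau$ with positive entries. A profile $\mathbf p$ *meets* it if $\mathbf u(\mathbf p)\ge\boldsymbol\tau$. Slopes *support* it if one of their CE meets it. The demand is *globally learnable* if, for some slopes, best response converges from every initial profile to one CE that meets it.

The slopes may depend on the entire network and demand, and the equilibrium may deliver more than is demanded. We first record the properties of the constant in (1).

**Lemma 1.** For $d\ge2$, the infimum in (1) is attained and $1/2<c_d<1$. As $d\to\infty$,

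$$
c_d=\frac12+(1+o(1))\sqrt{\frac{\ln d}{8d}}.
$$

*Proof:* For $0<x<1$, the quantity

$$
D(x)=1-(1-x)^d-dx(1-x)^{d-1} \tag{4}
$$

is positive, since it is the probability of at least two successes in $d$ trials. We have $F_d(x,x)=1$ and $\partial_yF_d(x,x)=-D(x)/x<0$. Hence $c_d<1$.

Put $\sigma=(1-x)^d$, $r=x/y$ and

$$
R=\frac{\sigma^2}{(1-y)^d}=\left[\frac{(1-ry)^2}{1-y}\right]^d .
$$

Then $F_d=r+R-r\sigma$. Since $y>x$ implies $R\ge\sigma$,

$$
r+(1-r)R\le F_d\le r+R. \tag{5}
$$

If $r\le1/2$, then $R\ge1$ and $F_d\ge1$. Otherwise write $r=(1+\xi)/2$ with $0<\xi<1$. The arithmetic-geometric mean inequality, applied to $1-ry=(1-r)+r(1-y)$, gives $R\ge(1-\xi^2)^d$, with equality at $y=2-1/r$. Therefore

$$
\min_{0\le\xi\le1}\Big\{\frac{1+\xi}2+\frac{1-\xi}2(1-\xi^2)^d\Big\}\le c_d\le
\inf_{0<\xi<1}\Big\{\frac{1+\xi}2+(1-\xi^2)^d\Big\}.
$$

The left side exceeds $1/2$. Taking $\xi=\xi_d=\sqrt{\ln d/(2d)}$ on the right gives $c_d\le\frac12+\frac12\xi_d+d^{-1/2}$. For the matching bound, fix $0<\epsilon<1$. If $\xi\ge(1-\epsilon)\xi_d$, the expression on the left is at least $\frac12+\frac12(1-\epsilon)\xi_d$. Otherwise $(1-\xi^2)^d\ge(1-o(1))d^{-(1-\epsilon)^2/2}$, which is of larger order than $\xi_d$. This proves the asymptotic formula.

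Finally, fix $c'\in(c_d,1)$. On the set where $F_d\le c'$, we have $1/2\le r\le c'$ and $R\le c'$. Uniformly in such $r$, $R\to1$ as $y\to0$ and $R\to\infty$ as $y\to1$. The set is thus compact, and the infimum is attained. ∎

The following is our main result.

**Theorem 2.** Let $d\ge2$ and $0<c\le1$. Every demand in $c\mathscr T$ is globally learnable in every network of degree at most $d$ if and only if $c<c_d$. The same holds in every network, with no bound on the degree, if and only if $c\le1/2$.

The first assertion is proved in Theorems 8 and 9. The second follows from the first and Lemma 1.

## III. Learning Below the Threshold

In this section we fix a network of degree at most $d$, a number $0<c<1$, and a demand $\boldsymbol\tau=c\,\mathbf u(\mathbf p^*)$.

### A. Belief Configuration

The first lemma is the least fixed point argument of [8, Prop. 2].

**Lemma 3.** There is a profile $\mathbf q$ with $\mathbf u(\mathbf q)=\boldsymbol\tau$ and $\mathbf 0<\mathbf q\le c\,\mathbf p^*$.

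*Proof:* On the box $[\mathbf 0,c\,\mathbf p^*]$, the map $\mathbf p\mapsto(\tau_k/s_k(\mathbf p))_k$ is continuous and nondecreasing. Its $k$th component is at most $\tau_k/s_k(\mathbf p^*)=cp_k^*$. Its iterates from $\mathbf 0$ therefore increase to a positive fixed point in the box. ∎

As in [1, Theorem 1], we make $\mathbf q$ a CE by choosing

$$
a_k=s_k(\mathbf q)/q_k. \tag{6}
$$

We measure deviations from $\mathbf q$ in units of the slack $w_k=p_k^*-q_k\ge(1-c)p_k^*>0$. Define

$$
v_k(\mathbf p)=\frac{p_k-q_k}{w_k},\qquad y_k=\frac{w_k}{1-q_k},\qquad z_k=1-\prod_{i\in I_k}(1-y_i).
$$

Then $1-z_k=s_k(\mathbf p^*)/s_k(\mathbf q)>0$, so $0<y_i\le z_k<1$ for $i\in I_k$. The equality $u_k(\mathbf q)=c\,u_k(\mathbf p^*)$ reads $q_k=c(1-z_k)p_k^*$. Hence

$$
\frac{q_k}{w_k}=m(z_k),\qquad\text{where } m(z)=\frac{c(1-z)}{1-c(1-z)}
$$

is decreasing on $[0,1)$. For $\mathbf p\in[0,1]^K$, we have $(1-p_i)/(1-q_i)=1-v_i(\mathbf p)y_i$. It follows that

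$$
v_k(\mathbf f(\mathbf p))=m(z_k)\Big[\prod_{i\in I_k}\big(1-v_i(\mathbf p)y_i\big)-1\Big], \tag{7}
$$

and every factor in the product is nonnegative.

The following function bounds how far a node overshoots when its interferers undershoot:

$$
\Theta(\mu)=\sup_{0\le y<1}\ \frac{(1+\mu y)^d-1}{c^{-1}(1-y)^{-d}-1},\qquad\mu\ge0 .
$$

It is finite, nondecreasing and convex, with $\Theta(0)=0$. Moreover,

$$
\Theta(\alpha\mu)\le\alpha\Theta(\mu)\ \text{ for }0\le\alpha\le1,\qquad \Theta(1)\le c,\qquad \Theta(\mu)\ge c\mu/4. \tag{8}
$$

The first inequality follows from convexity, and the second from $1+y\le(1-y)^{-1}$. For the third, take $y=1/(2d)$, so that the numerator is at least $\mu/2$ and the denominator is at most $2/c$.

**Lemma 4.** Let $\mathbf p\in[0,1]^K$ and $k\in\mathcal K$.

(a) If $\mu\ge0$ and $v_i(\mathbf p)\ge-\mu$ for all $i$, then $v_k(\mathbf f(\mathbf p))\le\Theta(\mu)$.

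(b) If $0\le\theta\le1$ and $v_i(\mathbf p)\le\theta$ for all $i$, then $v_k(\mathbf f(\mathbf p))\ge-c\theta$.

*Proof:* (a) Pad $(y_i)_{i\in I_k}$ with zeros to length $d$, and let $\bar y$ be its mean. Define $y$ by $(1-y)^d=1-z_k$. The arithmetic-geometric mean inequality gives $\bar y\le y$, and also

$$
\prod_{i\in I_k}(1+\mu y_i)\le(1+\mu\bar y)^d\le(1+\mu y)^d .
$$

Since $1/m(z_k)=c^{-1}(1-y)^{-d}-1$, the claim follows from (7).

(b) We have $1+\sum_{i\in I_k}y_i\le\prod_{i\in I_k}(1-y_i)^{-1}$, so $\sum_{i\in I_k}y_i\le z_k/(1-z_k)$. By (7),

$$
-v_k(\mathbf f(\mathbf p))\le m(z_k)\,\theta\sum_{i\in I_k}y_i\le\frac{c\theta z_k}{1-c+cz_k}\le c\theta. \qquad∎
$$

### B. Local Stability

Local stability costs no throughput. Write $h=\min_kh_k$ and $N(\mathbf p)=\max_k|v_k(\mathbf p)|$.

**Theorem 5.** For every $c<1$, the slopes (6) make $\mathbf q$ a locally asymptotically stable CE of both algorithms. If $N(\mathbf p^0)\le1$, then $N(\mathbf p^t)\le[1-h(1-c)]^tN(\mathbf p^0)$.

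*Proof:* If $N(\mathbf p)\le1$, then Lemma 4 and (8) give $N(\mathbf f(\mathbf p))\le cN(\mathbf p)$. The update (3) takes a convex combination in each coordinate. Truncation at 1 can only move that coordinate toward $q_k$. ∎

**Remark 1.** Every interior point of $\mathscr T$ lies in $c\mathscr T$ for some $c<1$, so Theorem 5 covers the interior in every topology. On the Pareto boundary, $p_k=\omega_k/(\omega_k+\sum_{i\in O_k}\omega_i)$ for positive weights $\omega_k$. The best response Jacobian of [1, Theorem 12] has the nonzero entries $J_{kk}=1/2$ and $J_{ik}=-p_i/[2(1-p_k)]$ for $i\in O_k$. Substitution gives

$$
\sum_i\frac{\omega_i}{p_i}|J_{ik}|\le\frac{\omega_k}{p_k}\quad\text{for all }k.
$$

Its spectral radius is therefore always at most 1, as was observed numerically in [1, Sec. V].

### C. Global Convergence

Far from $\mathbf q$, an overshoot can be much larger than the undershoot that causes it. The next lemma controls this amplification, and it is where $c_d$ enters. From now on assume $c<c_d$, and put

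$$
\kappa=c/c_d<1,\qquad\delta=c_d/c-1>0 .
$$

**Lemma 6.** For $0\le z<1$, we have $\Theta(m(z))\le1/(z+\delta)$.

*Proof:* Write $m=m(z)$ and fix $0<y<1$. Put

$$
G=(1+my)^d,\qquad H=(1-y)^{-d},\qquad X=\frac{my}{1+my},\qquad Y=\frac{(1+m)y}{1+my}.
$$

Then $0<X<Y<1$, and

$$
X/Y=c(1-z),\qquad(1-X)^d=1/G,\qquad(1-Y)^d=1/(GH).
$$

Multiplying $c_d\le F_d(X,Y)$ by $G/c$ gives

$$
(1+\delta)G\le H/c+(1-z)(G-1).
$$

Therefore $H/c-1\ge\delta G+z(G-1)\ge(z+\delta)(G-1)$. This bounds the ratio defining $\Theta(m)$ for each $y>0$, and the ratio is zero at $y=0$. ∎

We can now show that an overshoot shrinks after it passes through two nodes.

**Lemma 7.** Let $\mathbf p\in[0,1]^K$ and $\theta\ge0$, and suppose that $v_i(\mathbf p)\le\theta$ for all $i$. For each $k$, the undershoot $\mu_k=\max\{0,-v_k(\mathbf f(\mathbf p))\}$ satisfies $\Theta(\mu_k)\le\kappa\theta$.

*Proof:* If $\theta\le1$, then Lemma 4(b) and (8) give $\Theta(\mu_k)\le c^2\theta\le\kappa\theta$.

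Let $\theta>1$. By (7), $\mu_k\le m(z_k)\,\ell$, where

$$
\ell=1-\prod_{i\in I_k}\max\{0,1-\theta y_i\}.
$$

We claim that $\ell\le\min\{1,\theta z_k\}$. Only the case $\theta z_k<1$ needs proof. In that case $\theta y_i<1$ for all $i\in I_k$, so the function $t\mapsto1-\prod_{i\in I_k}(1-ty_i)$ has a nonpositive second derivative on $[0,\theta]$. It vanishes at $0$ and equals $z_k$ at $1$. Its value at $\theta$ is thus at most $\theta z_k$.

Put $z=\min\{z_k,1/\theta\}$. Then $\ell\le\theta z\le1$ and $m(z_k)\le m(z)$. By (8) and Lemma 6,

$$
\Theta(\mu_k)\le\theta z\,\Theta(m(z))\le\frac{\theta z}{z+\delta}\le\frac{\theta}{1+\delta}=\kappa\theta. \qquad∎
$$

**Theorem 8.** Let the network have degree at most $d$, let $c<c_d$, and let $\boldsymbol\tau\in c\mathscr T$ be a demand. With the slopes (6), $\mathbf q$ is the unique CE. From every initial profile, both algorithms satisfy

$$
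\|\mathbf p^t-\mathbf q\|_\infty\le\frac{4}{(c_d-c)\min_k\tau_k}\Big[1-h\big(1-\sqrt{c/c_d}\,\big)\Big]^t .
$$

*Proof:* Define

$$
\phi(v)=\begin{cases}\sqrt\kappa\,v,&v\ge0,\\ \Theta(-v),&v\le0,\end{cases}
\qquad V(\mathbf p)=\max_k\phi(v_k(\mathbf p)).
$$

The function $\phi$ is convex, being the sum of $\sqrt\kappa\max\{v,0\}$ and $\Theta(\max\{-v,0\})$.

For $\mathbf p\in[0,1]^K$, let $\theta=\max_i\max\{0,v_i(\mathbf p)\}$ and $\mu=\max_i\max\{0,-v_i(\mathbf p)\}$. Then $V(\mathbf p)=\max\{\sqrt\kappa\,\theta,\Theta(\mu)\}$. If $v_k(\mathbf f(\mathbf p))\ge0$, Lemma 4(a) bounds $\phi(v_k(\mathbf f(\mathbf p)))$ by $\sqrt\kappa\,\Theta(\mu)$. Otherwise Lemma 7 bounds it by $\kappa\theta$. In both cases,

$$
\phi(v_k(\mathbf f(\mathbf p)))\le\sqrt\kappa\,V(\mathbf p).
$$

Truncation at 1 does not increase $\phi(v_k)$. Convexity and (3) now give

$$
V(\mathbf p^{t+1})\le[1-h(1-\sqrt\kappa)]\,V(\mathbf p^t).
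$$

It remains to bound $V(\mathbf p^0)$ and to convert $V$ into a distance. Since $p_k^*\ge\tau_k/c$,

$$
-m(0)\le v_k(\mathbf p^0)\le\frac1{w_k}\le\frac{c}{(1-c)\tau_k}.
$$

Lemma 6 gives $\Theta(m(0))\le c/(c_d-c)$. Hence $V(\mathbf p^0)\le c/[(c_d-c)\min_k\tau_k]$. Finally, (8) gives $|p_k-q_k|\le|v_k(\mathbf p)|\le4V(\mathbf p)/c$. This proves the bound. Uniqueness follows because every CE is a fixed point of (3). ∎

**Remark 2.** For best response, the convergence factor is $(1+\sqrt{c/c_d})/2$. It does not depend on the number of nodes.

## IV. Channel Capture Above the Threshold

### A. Star Networks

A hub surrounded by active leaves rarely finds the channel free, so it needs a small slope to obtain its share. If the leaves fall silent, the same slope makes the hub transmit constantly, and the leaves never return. The next theorem shows that this becomes unavoidable exactly at $c_d$.

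**Theorem 9.** Let $d\ge2$ and $c_d\le c\le1$. The star with hub $0$ and $d$ leaves has a demand $\boldsymbol\tau\in c\mathscr T$ such that all slopes supporting $\boldsymbol\tau$ satisfy $a_0\le c_d/c$. For all these slopes, $(1,0,\dots,0)$ is a CE, so $\boldsymbol\tau$ is not globally learnable. If $c>c_d$, this CE is locally asymptotically stable for both algorithms.

*Proof:* Let $(x,y)$ attain the minimum in (1), and put $\sigma=(1-x)^d$. Set $p_j^*=y$ for each leaf and $p_0^*=\sigma^2/[c_d(1-y)^d]$. By (1), $1-p_0^*=x(1-\sigma)/(c_dy)>0$. The demand $\boldsymbol\tau=c\,\mathbf u(\mathbf p^*)$ is

$$
\tau_0=\frac c{c_d}\,\sigma^2,\qquad\tau_j=\frac c{c_d}\,x(1-\sigma).
$$

We claim that every profile $\mathbf p$ meeting $\boldsymbol\tau$ has $s_0(\mathbf p)\le\sigma$. Otherwise $s_0(\mathbf p)=(1-t)^d$ for some $0\le t<x$. Some leaf $j$ then has $p_j\le t$, while $p_0\ge\sigma^2(1-t)^{-d}$. Thus

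$$
u_j(\mathbf p)\le g(t),\qquad\text{where } g(t)=t-\sigma^2\,t(1-t)^{-d}.
$$

The function $g$ is concave on $[0,1)$, and $g'(x)=D(x)>0$ by (4). Hence $g(t)<g(x)=x(1-\sigma)\le\tau_j$, a contradiction.

If $\mathbf p$ is also a CE, then (2) gives

$$
a_0\le\frac{s_0(\mathbf p)}{p_0}=\frac{s_0(\mathbf p)^2}{u_0(\mathbf p)}\le\frac{\sigma^2}{\tau_0}=\frac{c_d}{c}\le1 .
$$

At $(1,0,\dots,0)$, we have $f_0=1/a_0\ge1$ and $f_j=0$ for every leaf. This profile is therefore a CE.

If $c>c_d$, then $f_0$ exceeds 1 by a fixed margin near this CE. From a small enough neighborhood, the hub reaches 1 in one step while the leaves stay arbitrarily small. The hub then remains at 1, and the leaves decay geometrically. ∎

**Remark 3.** Theorem 9 concerns the equilibria themselves. It thus excludes every update rule that remains at rest at each CE, whatever its stepsizes or update order.

**Remark 4.** The limit $1/2$ persists when all nodes demand the same throughput. The proof above works for any $(x,y)$ with $F_d(x,y)\le c$, with $F_d(x,y)$ in place of $c_d$. The demands are equal if $x$ solves $(1-x)^{2d}=x[1-(1-x)^d]$. This equation forces $x\to0$ and $dx\to\infty$ as $d\to\infty$. For fixed $r\in(1/2,1)$, (5) then gives

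$$
F_d(x,x/r)\le r+\exp\{-dx\,(2-1/r-o(1))\}\longrightarrow r .
$$

### B. Typical Initial States and Adaptive Slopes

One might hope to pass one half by asking for convergence only from most initial states, or by approaching the target slopes gradually. Algorithm 3 of [1] does the latter. It starts with slopes larger than $K$ and repeatedly multiplies them all by a factor $\beta<1$. After each change, an inner loop runs (3) to convergence from the previous limit. The next theorem rules out both approaches.

**Theorem 10.** Let $1/2<c\le1$, $0<b<2c-1$ and $\epsilon>0$. There is an integer $M$ such that the following holds for all large $n$. Consider $M$ hubs and $n$ leaves, where each hub and each leaf interfere with each other and there is no other interference. Let $\mathbf e$ be the profile with all hubs at 1 and all leaves at 0. There is a demand $\boldsymbol\tau\in c\mathscr T$, with $\tau_j\ge b$ for every leaf, such that:

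(a) For all slopes supporting $\boldsymbol\tau$, both algorithms converge to $\mathbf e$ from every initial profile outside a set of volume at most $\epsilon$. Best response also does so from $\mathbf 0$.

(b) For all initial slopes larger than $K$ and all $\beta\in[1/2,1)$, no inner loop of Algorithm 3 converges to a profile that meets $\boldsymbol\tau$.

*Proof:* Put

$$
y=\frac{2b}{1+b},\qquad\eta=1-\frac{1+b}{2c},\qquad\zeta=\frac{b^2}4 .
$$

Choose $M$ with $e^{-M/8}\le\epsilon$ and $e^{-\zeta M/8}\le b\zeta$. Below, $i$ denotes a hub and $j$ a leaf. Let $p_i^*=\eta/M$, $p_j^*=y$ and $\boldsymbol\tau=c\,\mathbf u(\mathbf p^*)$. Then

$$
\tau_j\ge cy(1-\eta)=b,\qquad\tau_i=\frac{c\eta}M\Big(\frac{1-b}{1+b}\Big)^n .
$$

Suppose that a CE meets $\boldsymbol\tau$. All its entries lie in $(0,1)$, so $a_k=s_k/p_k$ for all $k$. Every leaf has $p_j\ge b$ and $s_j\ge b$. Therefore

$$
a_j\ge b,\qquad a_i=\frac{s_i^2}{u_i}\le\frac{(1-b)^{2n}}{\tau_i}=\frac M{c\eta}(1-b^2)^n .
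$$

Note that $1-2\zeta>1-b^2$. For all large $n$, uniformly over the supporting slopes, we thus have $a_i\le b$, $K\ge2/(b\zeta)$, and

$$
p_j\le2\zeta\text{ for all leaves}\quad\Longrightarrow\quad f_i(\mathbf p)\ge\frac2{b\zeta}\ge2\text{ for all hubs}. \tag{9}
$$

Since $s_j\le\exp(-\sum_ip_i)$, the choice of $M$ also gives

$$
\sum_ip_i\ge\frac{\zeta M}8\quad\Longrightarrow\quad f_j(\mathbf p)\le\zeta\text{ for all leaves}. \tag{10}
$$

(a) By Hoeffding's inequality, $\sum_ip_i^0\ge M/4$ outside a set of volume at most $e^{-M/8}$. Fix such an initial profile. Let $\bar h=\min_jh_j\le1/2$. In both algorithms every hub has $h_i\le\bar h$, because $a_i\le b\le a_j$.

Let $T$ be the first time with $(1-\bar h)^T\le\zeta$, so that $(1-\bar h)^T\ge\zeta/2$. For $t\le T$, (3) gives $p_i^t\ge(\zeta/2)p_i^0$. Thus (10) applies at all these times, and

$$
p_j^T\le(1-\bar h)^T+\zeta\le2\zeta .
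$$

The hypotheses of (9) and (10) both hold at time $T$. While they hold, $p_i^{t+1}\ge\min\{1,p_i^t+h_i\}$ and $p_j^{t+1}\le2\zeta$, so they hold forever. The hubs reach 1 in finite time, after which the leaves decay to 0.

If best response starts from $\mathbf 0$, then (9) puts all hubs at 1 after one step, and the same argument applies.

(b) Suppose that an inner loop with slopes $\mathbf a$ converges to a profile meeting $\boldsymbol\tau$. The limit is a CE, so $\mathbf a$ satisfies the bounds above.

The inner loops up to this one used slopes $\alpha\mathbf a$, where $\alpha$ decreases to 1 by a factor of at most 2 at each step. The first loop had $\alpha a_i>K/2$, and hence $\alpha>1/(b\zeta)$. Some earlier loop therefore had

$$
\frac1{2b\zeta}\le\alpha\le\frac1{b\zeta}.
$$

At any CE for those slopes, $p_j\le1/(\alpha b)\le2\zeta$ for all leaves. By (9), every hub then has $s_i/(\alpha a_i)\ge2$, so that CE is $\mathbf e$. The earlier loop thus ended at $\mathbf e$. This profile remains a CE when the slopes decrease, so all later loops stay there. It does not meet $\boldsymbol\tau$, which is a contradiction. ∎

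**Remark 5.** In Theorem 10, the total demand is at least $bn$, while the total throughput at $\mathbf e$ is the constant $M$. The ratio of the two tends to infinity with $n$.

**Remark 6.** The networks of this section occur in the planar link model of [1, Sec. IV-B], in which a transmitter interferes with the receivers closer than $D_{th}$. Take $D_{th}=1$, $\Delta=1/(K+1)$ and $\sqrt{1-\Delta^2}<L<1$. For $1\le j\le n$, let leaf $j$ transmit from $(0,j\Delta)$ to $(L,j\Delta)$. For $1\le i\le M$, let hub $i$ transmit from $(L,-i\Delta)$ to $(0,-i\Delta)$. Every link is shorter than $D_{th}$, and only hub-leaf pairs interfere. The case $M=1$ gives the star. This placement relies on the model's sharp distance cutoff.

## V. Numerical Examples

The table gives $F_d$, rounded up, at approximate minimizers. Each entry in the last row is an upper bound on $c_d$.

| $d$ | 2 | 5 | 10 | 100 | 1000 |
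|---|---|---|---|---|---|
| $x$ | 0.84 | 2/3 | 0.53 | 0.21 | 0.075 |
| $y$ | 0.89 | 4/5 | 0.69 | 0.347 | 0.14 |
| $F_d(x,y)$ | 0.974 | 0.883 | 0.802 | 0.617 | 0.542 |

Consider the star with five leaves, with slopes $a_0=1$ and $a_j=121/81$. Both $\mathbf q=(1/243,2/3,\dots,2/3)$ and $(1,0,\dots,0)$ are CE. The throughput $\mathbf u(\mathbf q)$ lies in $0.883\,\mathscr T$. By the proof of Theorem 9, no slopes support it without also admitting the second equilibrium.

This star also occurs in the model simulated in [1, Sec. V], where nodes are points that interfere within a fixed distance. Place the leaves at the vertices of a regular pentagon just inside the hub's range.

## VI. Conclusion

In the saturated ad-hoc model, linear conjectures can stabilize every interior point of the throughput region locally, but not always globally. With at most $d\ge2$ interferers per receiver, global convergence can be guaranteed exactly for the fractions of the region below $c_d$, and the star is the extremal network. Without a degree bound, the largest guaranteed fraction is one half. Neither a uniformly random initial state nor the slope adaptation of [1] raises this limit.

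For the unit disk networks of Section V, our results place the critical fraction between $1/2$ and $0.883$. Its exact value remains open, as does the effect of estimation noise.
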